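# HOW LIGHT CAN A CHECKPOINT BE? A NEARLY TIGHT CUBE-ROOT LAW FOR STRONGLY CONVEX FEDERATED LEARNING WITH RANDOMLY SAMPLED CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedSRC asks anonymous clients to detect their own bad data with a single loss evaluation. We determine, up to a logarithm, how many local evaluations any protocol needs in order to learn from polynomially many client visits. Losses are smooth, strongly convex and nonnegative, with condition number $\kappa$. All but a fraction $\varepsilon\le1/3$ of them vanish at a common model. The server draws clients at random from a sufficiently large population, and each visit allows $\tau$ exact loss-and-gradient evaluations at arbitrary points. In dimension $\lceil\kappa\rceil$, we prove that locating the common model requires $\tau^{-1}\exp(\Omega(\min\{\varepsilon^2\kappa/\tau^3,\ \varepsilon\sqrt\kappa/\tau\}))$ visits, up to a constant factor, even though every client is honest. We also show that $\kappa^{O(1)}\exp(\tilde O(\varepsilon^2\kappa/\tau^3))$ visits suffice when other computation and message length are unrestricted. Hence, for $\varepsilon^2\kappa\ge\ln^4\kappa$, the local work needed for polynomially many visits is $\tilde\Theta((\varepsilon^2\kappa)^{1/3})$.

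## 1 INTRODUCTION

**Motivation.** In Federated Learning (FL), a client can follow the protocol faithfully and still damage the model, because its labels or sensors are faulty. FedSRC (Anonymous) addresses this without profiling anyone. Each randomly drawn client evaluates its loss on the global model and withdraws if that loss exceeds a threshold. The design aims to tolerate bad data, preserve anonymity and keep local work small, all at once. We ask how far these three goals are compatible.

**Limitations of existing approaches.** The convergence bound for FedSRC has a vanishing term and a bias proportional to the heterogeneity gap $\Gamma_g$ of the good clients. Both depend on skewness parameters of the selection rule, which are not bounded in terms of the problem. It is therefore unclear what the best rule achieves even when $\Gamma_g=0$.

Existing lower bounds do not answer this. The error floor of Karimireddy et al. (2021) for anonymous aggregation comes from gradient noise and disappears with it. With exact gradients and a common optimum, Gupta et al. (2021) obtain fast convergence, but for a bad fraction of order $1/\kappa$.

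**Our contribution.** We study strongly convex clients whose good majority has zero loss at a common model. Clients are drawn at random from a large population and make $\tau$ oracle calls per visit.

- We construct honest clients, in dimension at most $\kappa$, for which the number of visits must grow exponentially in $\min\{\varepsilon^2\kappa/\tau^3,\varepsilon\sqrt\kappa/\tau\}$. This covers every checkpoint, local optimizer and aggregation rule (Theorem 1).
- We give a protocol, efficient in oracle calls but not in arithmetic, whose exponent matches up to logarithms whenever $\tau\ge(\varepsilon^2\kappa)^{1/4}$ (Theorem 2).

For a constant bad fraction, the critical local work is thus about $\kappa^{1/3}$. This is much more than one inference. It is also much less than the roughly $\sqrt\kappa$ calls that a client needs, in the worst case, to locate its own minimizer (Nesterov, 2004).

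## 2 PRELIMINARIES

### 2.1 Federated Learning

**Problem formulation.** There are $K$ clients with losses $F_k:\mathbb R^D\to[0,\infty)$. Norms are Euclidean. We fix $\kappa\ge2$ and $0<\varepsilon\le1/3$, and scale the strong convexity constant and the initial distance to one.

**Assumption 1.** *Every $F_k$ is $\kappa$-smooth and $1$-strongly convex.*

**Assumption 2.** *There is a model $w^*$ with $\|w^*\|\le1$ such that $F_k(w^*)=0$ for at least $(1-\varepsilon)K$ clients.*

We call these clients *good* and the others *bad*. Here $\varepsilon$ is a fraction of clients, not the influence threshold used in FedSRC. The good clients have $\Gamma_g=0$ and satisfy

$$\tfrac12\|w-w^*\|^2\le F_k(w)\le\tfrac\kappa2\|w-w^*\|^2. \tag{1}$$

Assumptions 1–3 of FedSRC hold, with zero gradient noise. We omit its uniform gradient bound, which no strongly convex function satisfies on all of $\mathbb R^D$.

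### 2.2 Anonymous Self-Regulation

**Protocols.** A server that does not know who its clients are cannot summon a particular one again. Apart from a budget of local work, this is the only restriction we impose.

**Definition 1** ($(Q,\tau)$-Protocol). *A $(Q,\tau)$-protocol, with $Q,\tau\ge1$, is a randomized algorithm that makes at most $Q$ visits, each to an independent, uniformly random client. A visit to client $k$ allows at most $\tau$ calls. A call at $w$ returns $F_k(w)$ and $\nabla F_k(w)$. Visits may overlap, and each call may depend on all earlier replies from all clients. The protocol* succeeds *if, on every instance satisfying Assumptions 1–2, it outputs $\hat w$ with $\|\hat w-w^*\|\le1/4$ with probability at least $2/3$.*

FedSRC with $\tau$ local steps makes at most $\tau$ calls per visit, since its checkpoint and its first gradient use the same point. It draws distinct clients within a round, and our lower bound covers that variant too.

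**Challenges.** A lower bound cannot use clients that adapt their lies to the server's queries: all replies must come from convex losses fixed in advance. An upper bound must extract reliable information from clients that have too few calls to get near $w^*$.

## 3 OUR SOLUTION

### 3.1 A Population That Defeats Light Checkpoints

**Parameters.** For integers $r\ge64$ and $h\ge1$, to be chosen later, let

$$m=16\tau,\quad q=\Big\lceil\frac{20mr}{\varepsilon}\Big\rceil,\quad d=hq,\quad b=\frac1{q\sqrt h},\quad \Lambda=\frac8b,\quad \lambda=\frac r{8m},\quad \beta=\frac{\Lambda^2}{\lambda}.$$

**The optimum.** Divide the $d$ coordinates into $h$ blocks of size $q$. Choose one coordinate in each block, uniformly and independently. Let $v$ equal $1/\sqrt h$ on these coordinates and $0$ elsewhere. Then $\|v\|=1$ and $\mathbb Ev=b\mathbf 1$. The optimum will be $w^*=v$.

**The clients.** Each client has a table with $d$ rows and $m$ columns. Each cell is marked with probability $r/d$, independently of everything else. Let $I_k$ be the set of rows in which client $k$ has a mark. For $i\in I_k$, put $\theta_{k,i}=j/m$, where $j$ is the first marked column of row $i$. Define

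$$G_k(x)=\max\Big\{\sum_{i\in I_k}y_i(\Lambda x_i-3-\theta_{k,i})-\frac\lambda2\|y\|^2\ :\ y\ge0,\ \|y\|_1\le1,\ \operatorname{supp}y\subseteq I_k\Big\},$$

$$H_k(x)=1+48q\,\|(b\mathbf 1-x)_+\|^2+G_k(x),\qquad N_k(x)=\tfrac12\|x\|^2+H_k(x).$$

These functions do not depend on $v$. If $I_k$ meets the support of $v$, client $k$ is bad and has loss $N_k$. Otherwise it is good. Its loss then vanishes at $v$ but shares its value and gradient with $N_k$, except at points that are hard to find (Lemma 4).

**Where the cube comes from.** The offsets $\theta_{k,i}$ make each call uncover only a small part of the table. A client needs order $\tau$ marked rows to outlast $\tau$ calls. Keeping the bad fraction below $\varepsilon$ then forces $q\gtrsim\tau/\varepsilon$, so $\Lambda^2\gtrsim h\tau^2/\varepsilon^2$. Resolving offsets spaced $1/m$ apart costs one more factor of $\tau$ in smoothness.

### 3.2 A Checkpoint That Rejects Models

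**Main idea.** The server keeps weights on a finite set of candidate models. It asks each visitor to rule out a $2\varepsilon$ fraction of the weight it is shown. Good clients never rule out the candidate nearest to $w^*$, so that candidate loses weight more slowly than the rest.

The client runs an accelerated method aimed at the centroid of the surviving candidates. A call that rules out much weight makes direct progress. A call that rules out little barely moves the centroid, which makes an accelerated step safe.

Let $B(o,\rho)$ denote a closed ball, and set

$$\rho_0=\frac1{12\sqrt\kappa},\qquad \zeta=\frac1{120\kappa},\qquad \ell=\frac{\kappa\zeta^2}2,\qquad p=\frac{4\varepsilon}\tau,$$

$$\alpha=\min\Big\{1,\frac{2\ln(2880\kappa^2)}\tau\Big\},\qquad s=\max\Big\{2,\ 720\,\kappa\alpha p^2\ln\frac{3e}p\Big\}.$$

Let $J=\lceil100D\ln(360\kappa)/\varepsilon\rceil$ and $P=8J\rho_0^{-s}$. Let $n$ be the least odd integer with $n\ge18\ln(6P)$. Let $V\subset B(0,1)$ be a $\zeta$-net of $B(0,1)$ with $|V|\le(360\kappa)^D$.

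**Algorithm 1** Checkpoint (client with loss $F$)

*Input:* a probability measure $\nu$ with support $S_0\subseteq V$, and a radius $\rho$.

1. Let $x_0=z_0$ be the mean of $\nu$.
2. For $i=0,\dots,\tau-1$:
   - Call the oracle at $w_i=(1-\alpha)x_i+\alpha z_i$.
   - Set $S_{i+1}=\{u\in S_i: F(w_i)+\langle\nabla F(w_i),u-w_i\rangle\le\ell\}$.
   - If $\nu(S_{i+1})\le1-2\varepsilon$, reject $S_0\setminus S_{i+1}$ and stop.
   - Let $z_{i+1}$ be the mean of $\nu$ conditioned on $S_{i+1}$.
   - If $\nu(S_i\setminus S_{i+1})\le p$, call the step *light* and set $x_{i+1}=(1-\alpha)x_i+\alpha z_{i+1}$. Otherwise set $x_{i+1}=x_i$.
3. Reject $S_0\setminus B(x_\tau,\rho/2)$.

**Algorithm 2** Server

Give every point of $V$ weight one. Repeat the following phase at most $J$ times.

1. *Partition.* Among balls $B(o,\rho)$ with $\rho\ge\rho_0$, choose one that maximizes its unassigned weight divided by $\rho^s$. Its unassigned points form a *piece*. Continue until at most $1/8$ of the total weight is unassigned.
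2. *Small pieces* ($\rho<2\rho_0$). Ask $n$ visitors for their loss at $o$. If a majority report at most $1/32$, output $o$ and stop. Otherwise reject the whole piece.
3. *Large pieces* ($\rho\ge2\rho_0$). Have one visitor run Algorithm 1 on the normalized weights of the piece. If it rejects less than a $2\varepsilon$ fraction of that weight, reject the whole piece instead.
4. *Update.* Multiply the weight of every rejected point by $3/4$.

The maximum in step 1 exists because $V$ has finitely many subsets, each with a smallest enclosing ball.

### 3.3 Theoretical Analysis

Throughout, $c,C>0$ are absolute constants, and

$$\Phi=\min\Big\{\frac{\varepsilon^2\kappa}{\tau^3},\ \frac{\varepsilon\sqrt\kappa}{\tau}\Big\}.$$

**Theorem 1.** *Let $D\ge\kappa$. Every $(Q,\tau)$-protocol that succeeds under Assumptions 1–2 satisfies*

$$Q\ \ge\ \min\Big\{\frac{\sqrt K}2,\ \frac{e^{c\Phi}}{8\tau}\Big\}.$$

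**Theorem 2.** *For all $D,K,\tau\ge1$, some $(Q,\tau)$-protocol succeeds under Assumptions 1–2 with*

$$Q\ \le\ D^2\kappa^{C}\exp\Big(C\,\frac{\varepsilon^2\kappa}{\tau^3}\ln^3\kappa\Big).$$

*It succeeds even if the bad clients send arbitrary messages. Its arithmetic and message length are exponential in $D$.*

**Corollary 1.** *Let $D=\lceil\kappa\rceil$ and $\varepsilon^2\kappa\ge\ln^4\kappa$. Fix a sufficiently large constant $A$, and let $K>4\kappa^{2A}$. The least $\tau$ for which some protocol succeeds within $\kappa^A$ visits satisfies*

$$c_A\Big(\frac{\varepsilon^2\kappa}{\ln\kappa}\Big)^{1/3}\ \le\ \tau\ \le\ \Big\lceil(\varepsilon^2\kappa\ln^2\kappa)^{1/3}\Big\rceil,$$

*where $c_A>0$ depends only on $A$.*

The proofs are in Appendices A and B.

**Effect of the selection rule.** At the optimum, our population meets FedSRC's premise perfectly: good clients have loss $0$, while bad clients have loss at least $1$ everywhere. The difficulty lies in reaching a model at which the test works. For fixed $\varepsilon$ and $\tau$, no change to the threshold, step sizes or aggregation can guarantee reaching $w^*$ in a number of visits that is polynomial in $\kappa$ and $D$ and independent of $K$.

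**Effect of local work.** For $\tau\ge(\varepsilon^2\kappa)^{1/4}$ we have $\Phi=\varepsilon^2\kappa/\tau^3$. In this range, for $D=\lceil\kappa\rceil$ and large $K$, the theorems determine the optimal $\ln Q$ up to a factor $O(\ln^3\kappa)$ and an additive $O(\ln\kappa)$.

## 4 EVALUATION

**Settings.** Our comparison is analytical. We take $\varepsilon=0.3$, the default in FedSRC's experiments, with $D=\lceil\kappa\rceil$ and a sufficiently large population.

**Results.**

| Setting | Calls per visit | Visits |
|---|---|---|
| No bad clients | $1$ | $O(\kappa)$ |
| Bad clients, server can recall a client | $1$ | $O(\sqrt\kappa\ln\kappa)$ |
| Bad clients, random visits | $1$ | $e^{\Omega(\sqrt\kappa)}$ |
| Bad clients, random visits | $\lceil\kappa^a\rceil$, $\frac14\le a<\frac13$ | $\exp(\kappa^{1-3a+o(1)})$ |
| Bad clients, random visits | $\lceil\kappa^{1/3}\ln^{2/3}\kappa\rceil$ | $\kappa^{O(1)}$ |

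In the first row, every gradient step of size $1/\kappa$ contracts the distance to $w^*$ by a factor $1-1/\kappa$. In the second, the server runs accelerated gradient descent on one random client, which is good with probability at least $0.7$. The other rows follow from Theorems 1 and 2. The exponential cost thus arises only when bad data, random visits and light local work occur together.

## 5 RELATED WORK

*Loss-based filtering.* Shen & Sanghavi (2019), Shah et al. (2020) and Haddock et al. (2026) analyze particular rules that favor samples with low loss. Theorem 1 concerns all rules.

*Robust aggregation.* Gupta et al. (2021) prove linear convergence of filtered local gradient descent when $\varepsilon/(1-\varepsilon)\le1/(3\kappa)$. They require strong convexity only of the average good loss, and their condition does not improve with more local steps. Allouah et al. (2023) establish error floors and breakdown points caused by heterogeneity. Farhadkhani et al. (2024) give lower bounds under data poisoning. Our setting has no error floor; the obstruction is the number of visits.

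*Missing identities.* The closest lower bound is the $\Omega(\varepsilon\sigma^2/\mu)$ error of Karimireddy et al. (2021) for permutation-invariant algorithms, where $\sigma^2$ is the gradient variance and $\mu$ the strong convexity constant. Without corruption, Arjevani et al. (2020) study finite sums with hidden indices, and Novoselov et al. (2026) compare fresh and reusable samples under a common minimizer. The complexities in these last two works are polynomial.

*Techniques.* Smoothed maxima of shifted coordinates are a standard lower-bound device (Guzmán & Nemirovski, 2015). Our use of two sparse random sets is inspired by the disjointness argument of Babai et al. (1986). Algorithm 1 combines the accelerated level step of Lan (2015) with classical center-of-gravity cuts. Controlling the movement of a center of nested sets is the theme of Bubeck et al. (2020), and cubic rates also arise in the question of Guzmán (2015) on nonstandard geometries. Algorithm 2 uses the multiplicative weights of Littlestone & Warmuth (1994).

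## 6 CONCLUDING REMARKS

For strongly convex losses whose good majority shares a zero-loss model, and clients drawn at random from a large population, the local work needed to overcome bad data in polynomially many visits is $(\varepsilon^2\kappa)^{1/3}$, up to logarithms and in the range of Corollary 1. Honest clients already force this cost, and malicious ones raise it by at most a logarithmic factor.

**Limitations.** The lower bound is a worst-case result in dimension at least $\kappa$. It is capped at $\sqrt K/2$, so it says little about small populations visited repeatedly. The upper bound is not computationally efficient, and it uses the known optimal loss of the good clients. For $\tau<(\varepsilon^2\kappa)^{1/4}$, our two exponents do not match.

## REFERENCES

Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*, 2023.

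Anonymous. FedSRC: Federated learning with self-regulating clients. Manuscript under double-blind review.

Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018.

L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

S. Farhadkhani, R. Guerraoui, N. Gupta, and R. Pinot. On the relevance of Byzantine robust optimization against data poisoning. arXiv:2405.00491, 2024.

N. Gupta, T. T. Doan, and N. Vaidya. Byzantine fault-tolerance in federated local SGD under 2f-redundancy. arXiv:2108.11769, 2021.

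C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

J. Haddock, A. Ma, and E. Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.

S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 2015.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 2003.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

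K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

V. Shah, X. Wu, and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.

Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

## A THEORETICAL ANALYSIS: LOWER BOUND

We use the construction of Section 3.1. For a client $k$ and a point $x$, write $u_i=\Lambda x_i-3-\theta_{k,i}$ for $i\in I_k$. The maximizer $y=y_k(x)$ in the definition of $G_k$ is the projection of $u/\lambda$ onto the feasible set. Therefore

$$y_i=\frac{(u_i-\xi)_+}\lambda,\qquad \xi=\min\Big\{t\ge0:\sum_{i\in I_k}(u_i-t)_+\le\lambda\Big\}, \tag{2}$$

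$$G_k(x)=\xi\|y\|_1+\frac\lambda2\|y\|^2,\qquad \nabla G_k(x)=\Lambda y. \tag{3}$$

In particular, $G_k$ is nonnegative, convex and $\beta$-smooth, and $\xi>0$ implies $\|y\|_1=1$.

Put $a(x)=(b\mathbf 1-x)_+$. We call $x$

- *spread* if at least $d/2$ of its coordinates are at least $b/2$;
- *typical for $v$* if $\sqrt q\,\langle a(x),b\mathbf 1-v\rangle\le\|a(x)\|/16$.

### A.1 Preliminary Lemmas

The first lemma is due to Taylor et al. (2017) for finite sets; see Azagra et al. (2018) for arbitrary sets. We include the short proof.

**Lemma 1.** *Let $E\subseteq\mathbb R^d$ be nonempty. Suppose the data $(f_x,g_x)_{x\in E}$ satisfy*

$$f_{x'}\ge f_x+\langle g_x,x'-x\rangle+\frac{\|g_x-g_{x'}\|^2}{2M}\qquad\text{for all }x,x'\in E. \tag{4}$$

*Then some convex $M$-smooth function on $\mathbb R^d$ has value $f_x$ and gradient $g_x$ at every $x\in E$.*

*Proof.* Let $\Psi(g)=\sup_{x\in E}\{\langle x,g\rangle-f_x+\|g-g_x\|^2/(2M)\}$. This function is closed and $1/M$-strongly convex. For each $x\in E$ we have $\Psi(g)\ge\langle x,g\rangle-f_x$, with equality at $g=g_x$ by (4). Hence $\Psi$ is proper and $x\in\partial\Psi(g_x)$. Its convex conjugate is $M$-smooth and has the required values and gradients. □

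**Lemma 2.** *A fixed point $x$ is typical for $v$ with probability at least $1-e^{-h/512}$.*

*Proof.* We may assume $a=a(x)\ne0$. Write $\langle a,v\rangle=\sum_{j=1}^hX_j$, with one term per block. The $X_j$ are independent and nonnegative, with $\sum_j\mathbb EX_j=\langle a,b\mathbf 1\rangle$ and $\sum_j\mathbb EX_j^2=\|a\|^2/(qh)$. As in Maurer (2003), the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives

$$\mathbb E\,e^{\gamma\langle a,b\mathbf 1-v\rangle}\le\exp\Big(\frac{\gamma^2\|a\|^2}{2qh}\Big)\qquad(\gamma\ge0).$$

Chernoff's bound at deviation $\|a\|/(16\sqrt q)$ proves the claim. □

**Lemma 3.** *Suppose an algorithm, whose randomness is independent of client $k$'s table, makes at most $\tau$ adaptive calls to $N_k$. With probability at least $1-e^{-r\tau/32}$, every spread query $x$ has $\|y_k(x)\|_1=1$.*

*Proof.* We answer the calls while uncovering the table gradually. For a query $x$, give cell $(i,j)$ the value $\Lambda x_i-3-j/m$. Then $u_i$ is the largest value of a marked cell in row $i$.

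A *stage* lists the covered cells in nonincreasing order of value, breaking ties in a fixed way, and uncovers the first $2d$. It *succeeds* if the marks among the first $d$ cells occupy at least $r/4$ distinct rows. For each query we run stages until one succeeds. We allow $2\tau$ stages over all queries, so at most $4\tau d$ of the $16\tau d$ cells are ever uncovered.

*A successful stage determines the reply.* Let $\xi'$ be the largest value still covered after the stage. Two of the $d+1$ cells in positions $d,\dots,2d$ share a row, so their values differ by at least $1/m$. Thus each of the first $d$ cells has value at least $\xi'+1/m$. On success,

$$\sum_{i\in I_k}(u_i-\xi')_+\ge\frac r{4m}>\lambda,$$

and so $\xi>\xi'$. Covered cells have no effect on $(u_i-t)_+$ for $t\ge\xi'$. By (2) and (3), the uncovered cells determine $\xi$, $y$ and the reply.

If $x$ is spread, at least $md/2=8\tau d$ cells have nonnegative value. Some of them remain covered, so $\xi>\xi'\ge0$ and $\|y\|_1=1$.

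*Stages rarely fail.* By induction, the cells examined in a stage are determined by the algorithm's randomness and the cells uncovered earlier. Given that history, their marks are independent, each with probability $r/d$.

A row containing $t\le m$ of the first $d$ cells has a mark among them with probability at least $1-e^{-tr/d}\ge tr/(2d)$, because $mr\le d$. The number of rows with such a mark is therefore a sum of independent indicators with mean at least $r/2$. By Chernoff's bound, the stage fails with conditional probability at most $e^{-r/16}$.

If $2\tau$ stages do not answer all the queries, at least $\tau$ of them fail. Since $r\ge64$, this has probability at most $4^\tau e^{-r\tau/16}\le e^{-r\tau/32}$. □

**Lemma 4.** *Suppose $\kappa\ge4\beta$. Then every $N_k$ satisfies Assumption 1. Let $E_k$ be the set of points $x$ that are typical for $v$ and either are not spread or have $\|y_k(x)\|_1=1$. If $I_k$ misses the support of $v$, there is a nonnegative loss $F_k$ that satisfies Assumption 1, vanishes at $v$, and has the same value and gradient as $N_k$ on $E_k$.*

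*Proof.* Put $M=\kappa-1$. Since $\beta=512mq^2h/r\ge1152q$, we have $M\ge3\beta$ and $M\ge1152q$. The function $H_k$ is convex and $(96q+\beta)$-smooth, hence $M$-smooth. This proves the first claim.

We apply Lemma 1 to the values and gradients of $H_k$ on $E_k$, together with value $-1/2$ and gradient $-v$ at $v$. Pairs within $E_k$ satisfy (4), as they do for any convex $M$-smooth function. It remains to check the two inequalities between $v$ and a point $x\in E_k$.

Write $a=a(x)$, $\varphi=\sqrt q\,\|a\|$, $y=y_k(x)$ and $g=\nabla H_k(x)=-96qa+\Lambda y$. The quadratic term in (4) is

$$R:=\frac{\|g+v\|^2}{2M}\le\frac3{2M}\big(96^2q\varphi^2+\beta\lambda\|y\|^2+1\big)\le12\varphi^2+\frac\lambda2\|y\|^2+\frac18. \tag{5}$$

*First inequality.* We have $\langle a,b\mathbf 1-x\rangle=\|a\|^2$, and $v_i=0$ for $i\in I_k$. Since $x$ is typical,

$$\begin{aligned}H_k(x)+\langle g,v-x\rangle&=1-48\varphi^2+96q\langle a,b\mathbf 1-v\rangle-\sum_{i\in I_k}y_i(3+\theta_{k,i})-\frac\lambda2\|y\|^2\\&\le1-48\varphi^2+6\varphi-3\|y\|_1-\frac\lambda2\|y\|^2.\end{aligned}$$

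Adding (5) and using $6\varphi\le12\varphi^2+3/4$ gives

$$H_k(x)+\langle g,v-x\rangle+R\le\frac{15}8-24\varphi^2-3\|y\|_1.$$

If $x$ is spread, then $\|y\|_1=1$. Otherwise $\varphi^2\ge q(d/2)(b/2)^2=1/8$. In both cases the right side is at most $-9/8<-1/2$, as required. Since $H_k\ge1$, this also shows that $v\notin E_k$.

*Second inequality.* Since $v\ge0$, we have $-\langle v,x\rangle\le\langle v,a\rangle\le\varphi$. By (5) and (3),

$$-\frac12-\langle v,x-v\rangle+R\le\frac58+\varphi+12\varphi^2+\frac\lambda2\|y\|^2\le1+48\varphi^2+G_k(x)=H_k(x).$$

Lemma 1 now gives a convex $M$-smooth interpolant $\tilde H$. The function $F_k=\frac12\|\cdot\|^2+\tilde H$ has value zero and gradient zero at $v$. It is therefore nonnegative and has all the stated properties. □

### A.2 Proof of Theorem 1

*Parameters.* Put $Y=\varepsilon^2\kappa/(4\cdot10^9\tau^3)$. If $Y<64$, then $\Phi$ is bounded by an absolute constant, and for small enough $c$ the theorem follows from $Q\ge1$. Otherwise take

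$$r=\max\big\{64,\lceil\sqrt{Y/\tau}\,\rceil\big\},\qquad h=\lfloor Y/r\rfloor\ge1.$$

Since $q\le21mr/\varepsilon$,

$$\beta\le512\cdot21^2\cdot16^3\,\frac{\tau^3rh}{\varepsilon^2}\le10^9\,\frac{\tau^3Y}{\varepsilon^2}=\frac\kappa4,$$

so Lemma 4 applies. Also $d\le\beta\le D$. If $D>d$, we add half the squared norm of the remaining coordinates to every loss, which gives the protocol no information.

We always have $r\tau\ge\sqrt{Y\tau}$. If $r=64$, then $h\ge Y/128$, and otherwise $h\ge\sqrt{Y\tau}/4$. Hence, for an absolute constant $c>0$,

$$\min\{h/512,\ r\tau/32\}\ge c\Phi. \tag{6}$$

*The random instance.* Draw $v$ and the $K$ tables. Give client $k$ the loss $N_k$ if $I_k$ meets the support of $v$, and the loss from Lemma 4 otherwise. The first case has probability at most $hm\cdot r/d=mr/q\le\varepsilon/20$. By Markov's inequality, Assumption 2 holds with $w^*=v$ with probability at least $19/20$. A successful protocol thus outputs a point within $1/4$ of $v$ with overall probability at least $\frac23\cdot\frac{19}{20}>0.6$.

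*The reference run.* Suppose that $Q<\sqrt K/2$ and $Q<e^{c\Phi}/(8\tau)$. Run the protocol with the same coins and the same visitors, but answer every call to client $k$ using $N_k$. This *reference run* is independent of $v$. Consider four events.

1. *Some client is visited twice.* This has probability at most $Q^2/(2K)\le1/8$. The same bound holds if the clients within each round are drawn without replacement.
2. *The visitors are distinct, and some spread query $x$ to a client $k$ has $\|y_k(x)\|_1<1$.* Condition on the visitors. Apply Lemma 3 to each of them, treating the other tables as part of the algorithm's randomness. The probability is at most $Qe^{-r\tau/32}$, which is at most $1/8$ by (6).
3. *Some query is not typical for $v$.* By Lemma 2 and (6), this has probability at most $Q\tau e^{-h/512}\le1/8$.
4. *The output is within $1/4$ of $v$.* Condition on the output, and fix a possible value $v'$ of $v$ within $1/4$ of it, if there is one. The event forces $\|v-v'\|\le1/2$, and so $\langle v,v'\rangle\ge7/8$. As $\mathbb E\langle v,v'\rangle=1/q$, its probability is at most $2/q<0.01$.

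Outside the first three events, every query to a client $k$ lies in $E_k$. By Lemma 4 and induction on the calls, the real run then coincides with the reference run. The real output is therefore within $1/4$ of $v$ with probability at most $3/8+0.01<0.6$, a contradiction. □

## B THEORETICAL ANALYSIS: UPPER BOUND

Fix $u^*\in V$ with $\|u^*-w^*\|\le\zeta$. By (1), every good client has $F_k(u^*)\le\ell$.

### B.1 Preliminary Lemmas

**Lemma 5.** *Let $\nu$ be the normalized weight on a large piece with ball $B(o,\rho)$.*

*(a) Every ball of radius $\rho/2$ has $\nu$-measure at most $1/4$.*

*(b) If $\nu(T)=t>0$, the mean of $\nu$ conditioned on $T$ lies within $\rho\sqrt{2\ln(e/t)/s}$ of $o$.*

*Proof.* By the choice of the piece, any ball of radius $\rho'\ge\rho_0$ has $\nu$-measure at most $(\rho'/\rho)^s$. Since $\rho/2\ge\rho_0$ and $s\ge2$, this gives (a).

Let $\omega$ be a unit vector and let $0\le\gamma\le1$. The cap $\{u\in B(o,\rho):\langle u-o,\omega\rangle\ge\gamma\rho\}$ lies in the ball $B(o+\gamma\rho\omega,\rho\sqrt{1-\gamma^2})$. Its measure is thus at most

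$$\max\{\sqrt{1-\gamma^2},\ 1/2\}^s\le e^{-s\gamma^2/2}.$$

For $\gamma>1$ the cap is empty. Hence $W(u)=s\langle u-o,\omega\rangle_+^2/(2\rho^2)$ satisfies $\nu(W>\eta)\le e^{-\eta}$ for all $\eta\ge0$, and

$$\int_TW\,d\nu\le\int_0^\infty\min\{t,e^{-\eta}\}\,d\eta=t\ln(e/t).$$

Choosing $\omega$ to point from $o$ to the conditional mean and applying Jensen's inequality gives (b). □

**Lemma 6.** *On a large piece, a good client running Algorithm 1 rejects a set of $\nu$-measure at least $2\varepsilon$ that does not contain $u^*$.*

*Proof.* Let $A_i(u)=F(w_i)+\langle\nabla F(w_i),u-w_i\rangle$. By convexity, $A_i(u^*)\le F(u^*)\le\ell$, so no cut removes $u^*$. This settles the case in which the algorithm stops in step 2.

Suppose it reaches step 3. By Lemma 5(a), the rejected set has measure at least $3/4\ge2\varepsilon$. We must show that $\|x_\tau-u^*\|\le\rho/2$.

All the sets $S_i$ have measure above $1-2\varepsilon\ge1/3$. Less than $2\varepsilon$ is removed in total, so fewer than $2\varepsilon/p=\tau/2$ steps fail to be light.

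*Light steps barely move the centroid.* Consider a light step, with $T=S_i\setminus S_{i+1}$ and $t=\nu(T)\le p$. If $t=0$, the centroid does not move. Otherwise,

$$\nu(S_{i+1})(z_{i+1}-z_i)=-\int_T(u-z_i)\,d\nu.$$

Applying Lemma 5(b) to both $T$ and $S_i$ yields $\|z_{i+1}-z_i\|\le6t\rho\sqrt{2\ln(3e/t)/s}$. The function $t^2\ln(3e/t)$ increases on $(0,4/3]$, and $p\le4/3$. By the choice of $s$,

$$\frac{\kappa\alpha}2\|z_{i+1}-z_i\|^2\le\frac{36\,\kappa\alpha p^2\ln(3e/p)}{s}\,\rho^2\le\frac{\rho^2}{20}. \tag{7}$$

*Light steps contract the loss.* In a light step, $x_{i+1}-w_i=\alpha(z_{i+1}-z_i)$. Moreover $A_i(x_i)\le F(x_i)$ by convexity, and $A_i(z_{i+1})\le\ell$ because $z_{i+1}$ is an average of points of $S_{i+1}$. Smoothness and (7) give

$$F(x_{i+1})\le A_i(x_{i+1})+\frac{\kappa\alpha^2}2\|z_{i+1}-z_i\|^2\le(1-\alpha)F(x_i)+\alpha\Big(\ell+\frac{\rho^2}{20}\Big).$$

The other steps leave $x_i$ unchanged. We have $F(x_0)\le2\kappa$ by (1), and $(1-\alpha)^{\tau/2}\le1/(2880\kappa^2)$ by the choice of $\alpha$. Since $\ell=\rho_0^2/200$ and $\rho_0\le\rho/2$,

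$$F(x_\tau)\le\frac{\rho_0^2}{10}+\frac{\rho_0^2}{200}+\frac{\rho^2}{20}\le\frac{\rho^2}{10}.$$

By (1) and $\zeta\le\rho/20$, we conclude that $\|x_\tau-u^*\|\le\rho/\sqrt5+\rho/20<\rho/2$. □

### B.2 Proof of Theorem 2

We may assume $\varepsilon\ge1/(3\kappa)$ and $\tau\le\kappa$. Otherwise we raise $\varepsilon$ to $1/(3\kappa)$ or use only $\lfloor\kappa\rfloor$ calls. After either change $\varepsilon^2\kappa\ln^3\kappa/\tau^3=O(1)$, which is absorbed by the factor $\kappa^C$.

*Number of visits.* Comparing the chosen ball with $B(0,1)$ shows that each piece holds at least a $\rho_0^s$ fraction of the weight then unassigned. A phase thus has at most $8\rho_0^{-s}$ pieces, and the run has at most $P$. Hence $Q\le nP=O(P^2)$.

We have $p\ge\kappa^{-2}$ and $\alpha=O(\ln\kappa/\tau)$, so

$$s\le2+O\big(\varepsilon^2\kappa\ln^2\kappa/\tau^3\big).$$

Substituting this into $P=O\big(D\kappa\ln\kappa\cdot(12\sqrt\kappa)^s\big)$ gives the stated bound on $Q$.

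*Small pieces.* By Hoeffding's inequality, $n$ visitors have a bad majority with probability at most $e^{-n/18}\le1/(6P)$. So with probability at least $5/6$, every vote has a good majority. Assume this event. The winning side of each vote then contains a good client.

If the server outputs $o$, some good client has $F_k(o)\le1/32$, and (1) gives $\|o-w^*\|\le1/4$. If a small piece contains $u^*$, then $\|o-w^*\|\le2\rho_0+\zeta\le1/(4\sqrt\kappa)$. Every good client then has $F_k(o)\le1/32$, and the server stops. Thus any output is correct, and no vote rejects $u^*$.

*Termination.* In each phase, $u^*$ belongs to at most one piece. By Lemma 6, it is rejected from a large piece only if that piece's visitor is bad, which has conditional probability at most $\varepsilon$. The number of such phases is stochastically dominated by $\mathrm{Bin}(J,\varepsilon)$. By Chebyshev's inequality, it exceeds $5\varepsilon J/4$ with probability at most $16/(\varepsilon J)\le1/6$. Assume that it does not.

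Suppose all $J$ phases end without an output. The weight of $u^*$ is then at least

$$(3/4)^{5\varepsilon J/4}\ge e^{-0.36\,\varepsilon J}.$$

Each phase removes at least a fraction $\frac14\cdot2\varepsilon\cdot\frac78=\frac{7\varepsilon}{16}$ of the total weight. Since $|V|\le e^{0.01\,\varepsilon J}$, the final total weight is at most

$$|V|\,e^{-7\varepsilon J/16}\le e^{-0.42\,\varepsilon J}.$$

This is less than the weight of $u^*$, a contradiction. The server therefore outputs a correct model with probability at least $2/3$. No step of the argument used any property of the bad clients' messages. □

### B.3 Proof of Corollary 1

For $\tau=\lceil(\varepsilon^2\kappa\ln^2\kappa)^{1/3}\rceil$, Theorem 2 gives $Q\le\lceil\kappa\rceil^2\kappa^{2C}$. This is at most $\kappa^A$ when $A\ge2C+4$.

Conversely, suppose that $\kappa^A$ visits suffice. We may assume $\tau\le\kappa$, since otherwise the lower bound is immediate. As $\kappa^A<\sqrt K/2$, Theorem 1 gives $e^{c\Phi}\le8\kappa^{A+1}$. So $\Phi\le C_A\ln\kappa$ for a constant $C_A\ge1$, and

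$$\tau\ge\min\Big\{\Big(\frac{\varepsilon^2\kappa}{C_A\ln\kappa}\Big)^{1/3},\ \frac{\varepsilon\sqrt\kappa}{C_A\ln\kappa}\Big\}\ge\frac1{C_A}\Big(\frac{\varepsilon^2\kappa}{\ln\kappa}\Big)^{1/3}.$$

The last inequality uses $\varepsilon^2\kappa\ge\ln^4\kappa$. □
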